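# A Converse to Sparse Variable Creation in Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Edelman, Goel, Kakade and Zhang showed that bounded-norm attention can represent sparse functions of a length-$T$ context, and that its capacity is logarithmic in $T$. We prove a converse. Suppose that every token has probability at least $\delta$ given its predecessors. Then every one-layer Transformer is $\varepsilon$-close to a function of $O(\Lambda^2/(\delta\varepsilon^2))$ fixed positions. Here $\Lambda$ measures only the values and the readout: the queries, keys, positional embeddings, width and number of heads are unrestricted. If the Transformer computes a Boolean function with a margin, then $O((\Lambda/\delta)\log(\Lambda/\varepsilon))$ fixed positions determine its label exactly, except with probability $\varepsilon$. Both bounds are optimal. At any fixed depth, the number of positions is at most $e^R$ times a polynomial factor, where $R$ is the range of the part of the attention scores that is computed from earlier layers. The factor $e^R$ is necessary. These results give $O(\log T)$ sample complexity with trainable positional embeddings.

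## 1 Introduction

A self-attention layer has access to every position of its context, yet it can be trained from far fewer examples than there are positions. Edelman et al. (2022) proposed an explanation, which they called *sparse variable creation*. They showed that bounded-norm Transformers form a class of small capacity, and that this class contains the sparse functions.

This leaves open what else the class contains. It also attributes the bias to a norm constraint. In their experiments the attention norms were unconstrained and the positional embeddings were trained, a case in which they cautioned that the capacity might be linear in $T$. The measured sample complexity was nevertheless logarithmic. So we ask: *does attention itself force a network to be sparse?*

We show that it does, and we identify the quantity that lets a deep network escape.

1. **One layer.** With bounded values and a Lipschitz readout, an attention layer is close to a function of a bounded number of fixed positions, whatever its scores (Theorem 4.1). The tokens may be dependent, provided that none of them can be ruled out in advance.
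2. **Classifiers.** For Boolean functions computed with a margin, a nearly linear number of positions *determines* the label on most inputs (Theorem 4.2). With no assumption on the input, $O(\Lambda\log(\Lambda T))$ adaptive hard-attention lookups determine the label of every binary string (Theorem 4.3).
3. **Any depth.** Scores that depend directly on tokens and positions may be arbitrary in every layer. If the remaining scores have total range $R$, the network is close to a function of about $e^R$ positions (Theorem 4.4).
4. **Capacity.** The class of all attention heads has Rademacher complexity $O(\sqrt{\log T/m})$ on such inputs, and the logarithmic law extends to deep networks with bounded $R$ (Section 5). It fails at depth two when $R=\log T$.

### 1.1 Related work

**Capacity of attention.** The bounds of Edelman et al. were made independent of $T$ by Trauger and Tewari (2024), and adapted to the weight spectra by Sakai and Imaizumi (2026). These results constrain the query–key matrices and treat the embeddings as given. Norm-free VC bounds are known for hard attention (Yang et al., 2026) and for softmax attention (Dooley et al., 2026). They grow with the number of parameters, which is at least $T$ when positional embeddings are trained.

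**Limits on what attention represents.** Hahn (2020) gave restriction arguments for hard attention, and sensitivity bounds for soft attention with bounded weights. The closest result to ours is that of Hahn and Rofin (2024). On most uniformly random inputs, they remove the first-layer query–key norm from the sensitivity bound, at the cost of a factor $\log T$. Sensitivity is a much weaker constraint than sparsity: Friedgut's (1998) theorem turns average sensitivity $I$ into $2^{O(I/\varepsilon)}$ relevant positions. Kozachinskiy et al. (2026), Hsu (2026) and Rajaraman et al. (2026) prove norm-free lower bounds for parity by treating a head as a rational function. The description of a head by tables, used below, appears in the last of these.

**Tools from elsewhere.** We use the classical representation of softmax by random rankings (Yellott, 1977), Maurey's sampling argument (Pisier, 1981), multilevel sampling (Giles, 2008), and recursive sampling in the manner of Kearns et al. (2002).

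The results on classifiers draw on voting theory. Jiang et al. (2020) and Charikar et al. (2025) showed that every election has a small committee to which no outsider is preferred by many voters. Lemma A.2 is a form of the strengthening due to Nguyen et al. (2025), who also use a fixed point and random rounding. The greedy argument for Theorem 4.3 resembles the logarithmic committee bound of Elkind et al. (2015). Chattopadhyay et al. (2023) prove a related derandomization of general decision trees, with a polynomial loss.

## 2 Background and notation

An input is a string $x\in\Sigma^T$ over a finite alphabet with $|\Sigma|\ge2$. A *literal* is a pair $j=(t,a)\in[T]\times\Sigma$, and there are $n=T|\Sigma|$ of them. The literal is *present* in $x$, written $j\in x$, if $x_t=a$. A set of literals is *absent* if none of its members is present.

A function is *$K$-sparse* if it depends on at most $K$ positions. Two functions are *$\varepsilon$-close* under $\mathcal D$ if $\mathbb E_{x\sim\mathcal D}\|F(x)-\hat F(x)\|^2\le\varepsilon^2$. Unmarked norms are Euclidean, logarithms are natural, and $O(\cdot)$ hides absolute constants. Throughout, $\Lambda\ge1$ and $0<\varepsilon\le1/2$.

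**Unpredictable inputs.** Following Santha and Vazirani (1986), call $\mathcal D$ *$\delta$-unpredictable* if
$$\Pr[x_t=a\mid x_1,\dots,x_{t-1}]\ge\delta\qquad\text{for all }t\text{ and }a.$$
Necessarily $\delta\le1/|\Sigma|\le 1/2$. Examples are the Bernoulli inputs of Edelman et al. and text from an autoregressive model with bounded logits. Any distribution becomes $(\rho/|\Sigma|)$-unpredictable when each token is independently replaced by a uniform one with probability $\rho$. We use only the following property.

**Lemma 2.1.** *Under a $\delta$-unpredictable distribution, a set of $k$ literals is absent with probability at most $e^{-\delta k}$.*

*Proof.* If $k_t$ of the literals are at position $t$, the chain rule bounds the probability by $\prod_t(1-\delta k_t)$. ∎

## 3 Abstractions of attention

### 3.1 Heads and blocks

When the query is a fixed [CLS] vector, the score and value at position $t$ are functions of $(t,x_t)$. We allow arbitrary such functions. This absorbs the embeddings, the query and key matrices, positional biases, and any normalization applied before attention.

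**Definition 3.1.** A *head* is given by scores $s_j\in\mathbb R$ and values $v_j\in\mathbb R^d$ with $\|v_j\|\le1$. Its output is
$$h(x)=\frac{\sum_{j\in x}e^{s_j}v_j}{\sum_{j\in x}e^{s_j}}.$$
A *block of gain $\Lambda$* is a function $F(x)=\phi\big(\sum_i q_ih_i(x)\big)$, where the $h_i$ are heads, $q$ is a probability vector, and $\phi$ is $\Lambda$-Lipschitz.

A one-layer Transformer read at [CLS] is a block. Its gain is the sum over heads of the largest value norm, times the Lipschitz constant of the computation after attention. For the scalar-output head of Edelman et al., it is at most $B_wL_\sigma B_VB_X$ in their notation, with no dependence on $W_{QK}$.

### 3.2 Softmax as a random ranking

A *ranking* $\pi$ is a linear order on the literals. Write $\pi(x)$ for the highest-ranked literal present in $x$. Evaluating $\pi(x)$ is one *hard-attention lookup*, and a function of $\pi(x)$ is a *decision list* (Rivest, 1987).

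**Lemma 3.2.** *For every block there is a random decision list $g$, with $\|g\|\le1$, such that $F(x)=\phi(\mathbb E\,g(x))$ for all $x$.*

*Proof.* Choose head $i$ with probability $q_i$. Give each literal $j$ an independent exponential clock of rate $e^{s_j}$, using that head's scores, and rank earlier clocks higher. For $j\in x$ we have $\Pr[\pi(x)=j\mid i]=e^{s_j}/\sum_{j'\in x}e^{s_{j'}}$. Take $g(x)=v_{\pi(x)}$. ∎

The distribution of the ranking does not depend on the input. The scores enter our arguments only through this distribution, which is why their size is irrelevant.

### 3.3 Multi-layer networks

**Definition 3.3.** Write $j_t=(t,x_t)$. A *depth-$L$ network* starts from states $z_t^0$ that depend only on $j_t$. In layer $\ell$, each head $i\in[H]$ computes
$$y_{t,i}=\sum_{u=1}^T\mathsf{softmax}_u\Big(s(j_t,j_u)+c(z_t^{\ell-1},z_u^{\ell-1})\Big)\,v(z_u^{\ell-1}),$$
and then $z_t^\ell=\phi(z_t^{\ell-1},y_{t,1},\dots,y_{t,H})$. The output is $F(x)=z_T^L\in[-1,1]$. We require the following.

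- The *direct score* $s$ is an arbitrary table. Entries $-\infty$ are allowed as long as each softmax is defined.
- The *contextual score* $c$ takes values in $[0,R_\ell]$, and $\|v\|\le1$.
- The maps $c,v,\phi$ are $\Lambda$-Lipschitz with respect to the largest Euclidean change in any of their vector arguments.

All maps may vary with the layer and head, and may depend on the literals involved. The *contextual range* is $R=\sum_\ell R_\ell$.

The first layer has only direct scores, so we may take $R_1=0$. In a later layer of a standard Transformer, the product of two input embeddings is a direct score. The contextual score collects the terms that involve earlier attention outputs, which Elhage et al. (2021) call query and key composition. For the normalized networks of Edelman et al., one can take $R_\ell=2\|W_{QK}^{(\ell)}\|_2$ for $\ell\ge2$.

## 4 Attention represents only sparse functions

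The upper bounds are proved in Appendix A, and the matching constructions are in Appendix C.

### 4.1 Sparsity of a block

**Theorem 4.1.** *Under any $\delta$-unpredictable distribution, every block of gain $\Lambda$ is $\varepsilon$-close to a $K$-sparse function, where*
$$K=O\!\left(\frac{\Lambda^2}{\delta\varepsilon^2}\right).$$

The positions are the same for all inputs, although the attention pattern may be diffuse and may change from one input to the next. In particular the theorem covers global averages, which Edelman et al. list as non-sparse functions that attention can represent.

**Proof overview.** By Lemma 2.1, a decision list is unlikely to be read far beyond its first $1/\delta$ literals. We estimate the expectation in Lemma 3.2 by sampling truncated lists, using fewer samples for their deeper parts.

### 4.2 Sparsity of a classifier

Say that a scalar block $F$ *computes* $f:\Sigma^T\to\{\pm1\}$ if $f(x)F(x)\ge1$ for all $x$. A margin of $\gamma$ in place of $1$ replaces $\Lambda$ by $\Lambda/\gamma$.

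**Theorem 4.2.** *Let $f$ be computed by a block of gain $\Lambda$, and let $0<\delta\le1/2$. There is a set $\mathcal I\subseteq[T]$ with*
$$|\mathcal I|\le\frac{96\Lambda}{\delta}\log\frac{16\Lambda}{\varepsilon}$$
*such that, for every $\delta$-unpredictable $\mathcal D$,*
$$\Pr_{x\sim\mathcal D}\big[\,f(x')=f(x)\text{ for all }x'\text{ that agree with }x\text{ on }\mathcal I\,\big]\ge1-\varepsilon.$$

One set $\mathcal I$ serves all these distributions. On most inputs, an adversary who rewrites the entire rest of the context cannot change the label.

**Proof overview.** Regard the rankings as voters and the literals as candidates. Changing one token can flip the label only if the old or the new literal wins for at least a $1/(2\Lambda)$ fraction of the voters. We choose a committee of literals so that, on most inputs, no outsider beats its present members that often. The other tokens can then be rewritten one at a time.

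If the positions may be chosen adaptively, no distribution is needed.

**Theorem 4.3.** *Let $f$ be computed by a block of gain $\Lambda$. There is a deterministic algorithm that computes $f(x)$ for every $x\in\Sigma^T$ using at most $2+4\Lambda\log(2\Lambda n)$ adaptive hard-attention lookups.*

This bound is logarithmic in both the context length and the vocabulary size. For binary inputs, the proof bounds the decision-tree rank of $f$ (Ehrenfeucht and Haussler, 1989). Barceló et al. (2025) related this rank to the number of chain-of-thought steps needed by hard attention.

### 4.3 Sparsity of multi-layer networks

**Theorem 4.4.** *Under any $\delta$-unpredictable distribution, every network as in Definition 3.3 is $\varepsilon$-close to a $K$-sparse function, where*
$$K\le e^{R}\left(\frac{H\Lambda(1+R)}{\delta\varepsilon}\right)^{O(L^2)}.$$

The bound does not involve $T$, the dimensions, or the direct scores of any layer. Suppose that $L$ is fixed and that $H,\Lambda,1/\delta,1/\varepsilon$ are all $T^{o(1)}$. Then a network that needs $T^{1-o(1)}$ positions must have contextual range at least $(1-o(1))\log T$.

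**Proof overview.** Rankings drawn from the direct scores propose positions, and the contextual scores reweight the proposals. About $e^{R_\ell}$ proposals suffice in layer $\ell$. Each proposal usually comes from the top of its ranking, so all positions that the computation is likely to reach can be listed in advance.

### 4.4 Sharpness

**Proposition 4.5.**

(a) *Every $s$-sparse function with values in $[-1,1]$ is a one-head block of gain $3s$.*

(b) *Let $\Lambda\ge2$, $\delta\le1/2$ and $\varepsilon\le1/256$, and let $T$ be sufficiently large. For i.i.d. Bernoulli$(\delta)$ bits, the bounds in Theorems 4.1 and 4.2 are optimal up to absolute constants.*

(c) *Let $15\le e^R\le T$. There is a family of depth-two networks with $H=1$, $\Lambda=R$ and contextual range $R$ with the following properties under uniform bits. No member is $1/2$-close to an $(e^R/60)$-sparse function. Learning the signs of their outputs to expected error below $1/4$ requires $\Omega(e^R)$ examples.*

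Part (a) adapts the construction of Edelman et al. Together with Theorem 4.2, it shows that gain and sparsity describe the same Boolean functions, up to error $\varepsilon$ and a factor $O(\delta^{-1}\log(\Lambda/\varepsilon))$.

The other two hypotheses are also needed. With unbounded gain, one head computes majority. If the input is a uniformly random string with a single $1$, one head can assign an arbitrary sign to each of the $T$ possible inputs.

## 5 Capacity bounds without attention norms

For a class of real functions $\mathcal F$, let
$$\mathcal R_m(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_iF(x^{(i)})\Big|,$$
where the $x^{(i)}\sim\mathcal D$ and the uniform signs $\sigma_i$ are independent. Proofs are in Appendix B.

**Theorem 5.1.** *Let $\mathcal H$ be the class of all scalar heads. Under any $\delta$-unpredictable distribution,*
$$\mathcal R_m(\mathcal H)=O\!\left(\sqrt{\frac{\log(T|\Sigma|)}{\delta m}}\right).$$
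*The same bound, multiplied by $B_1B_2$, holds for blocks with any number of heads and readout $\phi(y)=\sum_ka_k\psi(w_k^\top y+b_k)$. Here $\psi$ is a fixed $1$-Lipschitz activation with $\psi(0)=0$, $\|w_k\|+|b_k|\le B_1$, and $\sum_k|a_k|\le B_2$.*

**Sparse conjunctions.** In the experiment of Edelman et al., the target is a conjunction of $s$ bits, each equal to $1$ with probability $2^{-1/s}$. Thus $\delta=\Theta(1/s)$. One head represents the target with margin arbitrarily close to $1$. By Theorem 5.1 and the standard margin bound, *every* head that fits $O(s\log T)$ examples with constant margin has small constant test error, however its scores and positional embeddings were trained. This is the order of the counting bound $\log\binom Ts$.

For deep networks, and for readouts of arbitrary size, we obtain the same dependence on $T$.

**Theorem 5.2.** *Fix $L,H,\Lambda,R,\delta,\varepsilon$. There is a constant $C$, depending only on these, with the following property. Take any loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction, and any distribution of labeled examples whose inputs are $\delta$-unpredictable. If $m\ge C\log(2T/\beta)$, then with probability at least $1-\beta$, the training and test losses of every network in Definition 3.3 differ by at most $\varepsilon$.*

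Proposition 4.5(c) with $R=\log T$ shows that the linear dependence on $T$ anticipated by Edelman et al. does occur. On unpredictable inputs it requires a second layer.

## 6 Conclusion and future work

For one attention layer of bounded gain on unpredictable inputs, sparse variable creation is a complete description of what the layer computes. It needs no control of the scores. In deeper networks, the number of positions that matter is governed by the range of the contextual scores.

The fixed-position bounds grow with $1/\delta$, and hence with the vocabulary, as Proposition 4.5(b) suggests they must. We do not know whether the factor $\log T$ in Theorem 4.3 can be removed, or whether the exact conclusion of Theorem 4.2 holds at all depths. We have not optimized the exponent $O(L^2)$ in Theorem 4.4, and we make no claim about optimization.

## A Proofs of the sparsity theorems

### A.1 Proof of Theorem 4.1

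Let $b=\lceil1/\delta\rceil$. For a decision list $g$ and an integer $r\ge0$, let $A_r$ be the set of inputs containing one of its top $rb$ literals. Thus $A_0$ is empty, and $A_r$ is everything if $rb\ge n$. Lemma 2.1 gives $\Pr[x\notin A_r]\le e^{-r}$. Define
$$g_r=g\cdot\mathbf 1[A_r\setminus A_{r-1}].$$
This function is determined by which of the top $rb$ literals are present. Hence
$$g_r\text{ is }rb\text{-sparse},\qquad \mathbb E_x\|g_r(x)\|^2\le e^{-(r-1)}.\tag{1}$$

Now let $g$ be the random list of Lemma 3.2. Put
$$N=4\Lambda^2/\varepsilon^2,\qquad r_0=\lceil\log N\rceil,\qquad N_r=\lceil Ne^{-(r-1)/2}\rceil.$$
For each $1\le r\le r_0$, take the average of $N_r$ copies of $g_r$, with all copies independent. Let $\hat g$ be the sum of these averages.

By (1), the variance of $\hat g(x)$, averaged over $x$, is at most
$$\sum_r\frac{e^{-(r-1)}}{N_r}\le\frac1{N(1-e^{-1/2})}\le\frac3N.$$
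Its mean differs from $\mathbb E g(x)$ by $\mathbb E\big[g(x)\mathbf 1[x\notin A_{r_0}]\big]$. By Jensen's inequality, the squared norm of this difference has average at most $e^{-r_0}\le1/N$. So some realization of $\hat g$ satisfies $\mathbb E_x\|\hat g(x)-\mathbb Eg(x)\|^2\le4/N$.

For this realization, $\phi\circ\hat g$ is $\varepsilon$-close to $F$. The number of positions on which it depends is at most
$$\sum_{r\le r_0}rbN_r=O\big(b(N+r_0^2)\big)=O(bN).\qquad∎$$

### A.2 Proof of Theorem 4.2

Let $\pi$ be the random ranking of Lemma 3.2. For a set of literals $S$ and a literal $j\notin S$, define
$$w(j\mid S)=\Pr[\pi\text{ ranks }j\text{ above every member of }S].$$
This quantity cannot increase when $S$ grows.

**Lemma A.1.** *Let $f$ be computed by a block of gain $\Lambda$. Let $X=\prod_t\Sigma_t$ with $\Sigma_t\subseteq\Sigma$, and let $S$ be a set of literals present in every $x\in X$. Suppose that $w((t,a)\mid S)<1/(2\Lambda)$ whenever $a\in\Sigma_t$ and $|\Sigma_t|\ge2$. Then $f$ is constant on $X$.*

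*Proof.* Let $x,x'\in X$ differ at one position, where their literals are $j$ and $j'$. If $\pi(x)\ne j$ and $\pi(x')\ne j'$, then both winners are the highest literal common to $x$ and $x'$, so $g(x)=g(x')$. Also, $\pi(x)=j$ forces $j$ to rank above all of $S$, and likewise for $j'$. Therefore
$$|F(x)-F(x')|\le\Lambda\,\mathbb E\|g(x)-g(x')\|\le2\Lambda\big(w(j\mid S)+w(j'\mid S)\big)<2.$$
Different labels would give $|F(x)-F(x')|\ge2$, so $f(x)=f(x')$. Any two points of $X$ are joined by such single changes. ∎

**Lemma A.2.** *Let $\pi$ be any random ranking, let $0<\tau\le1$, and let $k\ge1$. There are a set $C$ of at most $12k/\tau$ literals and, for each ranking, a top segment $P_\pi$, such that:*

(a) *$\Pr[j\in P_\pi]\le\tau$ for every $j\notin C$;*

(b) *with probability at least $1-3e^{-k/4}$, the segment $P_\pi$ contains either all literals or at least $k$ members of $C$.*

*Proof.* For $y\in[0,1]^n$, let $Y_\pi(j)$ be the sum of $y_i$ over the literals $i$ ranked strictly above $j$. Let $\chi$ be the continuous function that equals $1$ on $[0,2k]$, equals $0$ on $[3k,\infty)$, and is linear in between. Put $u_j(y)=\mathbb E\,\chi(Y_\pi(j))$.

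The map that replaces each $y_j$ by $y_j+u_j(y)-\tau$, clipped to $[0,1]$, is continuous. By Brouwer's theorem it has a fixed point $y$. At this point,
$$y_j>0\implies u_j\ge\tau,\qquad y_j<1\implies u_j\le\tau.\tag{2}$$
In any ranking, the literals with $Y_\pi(j)<3k$ form a top segment of total $y$-weight at most $3k+1$. Hence
$$\tau\sum_jy_j\le\sum_jy_ju_j=\mathbb E\sum_jy_j\chi(Y_\pi(j))\le3k+1\le4k.$$

Let $P_\pi=\{j:Y_\pi(j)\le2k\}$, and put each $j$ into $C$ independently with probability $y_j$. If $j\notin C$, then $y_j<1$, and (2) gives $\Pr[j\in P_\pi]\le u_j\le\tau$. This is (a).

If $P_\pi$ omits some literal, its total weight exceeds $2k$. The Chernoff bound then gives $\Pr_C[|C\cap P_\pi|<k]\le e^{-k/4}$. By Markov's inequality, (b) fails with probability at most $1/3$ over $C$. The same holds for the event $|C|>12k/\tau$. So some $C$ has both properties. ∎

To prove the theorem, apply Lemma A.2 with
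$$\tau=\frac1{4\Lambda},\qquad k=\frac2\delta\log\frac{16\Lambda}{\varepsilon}.$$
Let $\mathcal I$ be the set of positions of the literals in $C$. It has the stated size and does not depend on $\mathcal D$.

Say that $x$ *exposes* $\pi$ if $P_\pi$ omits some literal and $C\cap P_\pi$ is absent from $x$. Let $\eta(x)$ be the probability over $\pi$ of this event. By part (b), Lemma 2.1 and $\delta\le1/2$,
$$\mathbb E_x\eta(x)\le3e^{-k/4}+e^{-\delta k}\le4e^{-\delta k/2}=\varepsilon\tau.$$
So $\eta(x)<\tau$ with probability at least $1-\varepsilon$.

Fix such an $x$, and let $S$ be the set of members of $C$ present in $x$. Suppose that a literal $j\notin C$ ranks above all of $S$. Then either $j\in P_\pi$, or all of $P_\pi$ ranks above $j$, in which case $x$ exposes $\pi$. By part (a),
$$w(j\mid S)\le\tau+\eta(x)<\frac1{2\Lambda}.$$
Apply Lemma A.1 to the set of strings that agree with $x$ on $\mathcal I$. ∎

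### A.3 Proof of Theorem 4.3

We first give an algorithm that asks whether single literals are present, and bound the number of positive answers.

Let $S$ be the set of literals found to be present so far. Let $A$ be the set of literals $j$ not yet asked about with $w(j\mid S)\ge1/(2\Lambda)$. Define
$$\Phi=\sum_{j\in A}w(j\mid S),\qquad \Phi_i=\sum_{j\in A\setminus\{i\}}w(j\mid S\cup\{i\})\quad(i\in A).$$
While $A$ is nonempty, ask about a literal $i\in A$ that minimizes $\Phi_i$. The set $A$ only shrinks. A negative answer does not increase $\Phi$, and after a positive answer its value is at most $\Phi_i$.

Let $N_\pi$ be the number of members of $A$ ranked above all of $S$, so that $\Phi=\mathbb EN_\pi$. Consider the $r$-th highest of these members. It is counted in $\Phi$ but not in $\Phi_i$ for exactly $r$ choices of $i$, namely itself and those above it. Therefore
$$\sum_{i\in A}(\Phi-\Phi_i)=\mathbb E\,\frac{N_\pi(N_\pi+1)}2\ge\frac{\Phi^2}2\ge\frac{|A|\,\Phi}{4\Lambda}.$$
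So each positive answer multiplies $\Phi$ by at most $1-1/(4\Lambda)$. Initially $\Phi=n$, and $\Phi\ge1/(2\Lambda)$ as long as $A$ is nonempty. There are thus at most $1+4\Lambda\log(2\Lambda n)$ positive answers.

When $A$ is empty, the strings consistent with the answers form a product set that satisfies Lemma A.1. Hence $f(x)$ is determined.

Finally, from any state, the questions that would be asked if all further answers were negative form a fixed list. One lookup, with this list at the top of the ranking, finds the next positive answer or shows that there is none. The number of lookups exceeds the number of positive answers by at most one. ∎

### A.4 Proof of Theorem 4.4

We use two known inequalities. The first is from Edelman et al. (2022):
$$\|\mathsf{softmax}(a)-\mathsf{softmax}(a')\|_1\le2\|a-a'\|_\infty.\tag{3}$$
The second is Bernstein's inequality in Hilbert space (Pinelis, 1994). If $\xi_1,\dots,\xi_M$ are i.i.d. with mean zero, $\|\xi_i\|\le B$ and $\mathbb E\|\xi_i\|^2\le V$, then their average satisfies
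$$\Pr[\|\bar\xi\|\ge r]\le2\exp\Big(-\frac{Mr^2}{2V+2Br/3}\Big).\tag{4}$$

**Parameters.** Set
$$\alpha=\frac{\varepsilon}{2(3\Lambda^2)^L},\qquad K_0=\frac{e^R}{\delta}\Big(\frac{73H}{\alpha^2\delta}\Big)^L,\qquad \lambda=2\log\frac{32LK_0}{\varepsilon^2}+16L^2,$$
$$K=K_0\lambda^{2L},\qquad k=\lceil\lambda/\delta\rceil,\qquad M_\ell=\lceil35\lambda e^{R_\ell}/\alpha^2\rceil.$$
This $K$ obeys the bound in the theorem. Since $2L\log\lambda\le2L\sqrt\lambda\le\lambda/2$, we have
$$LKe^{-\lambda}\le\varepsilon^2/32.\tag{5}$$
Apart from $|\Sigma|\le1/\delta$, we use only the following consequence of Lemma 2.1:
$$\text{every set of }k\text{ literals is absent with probability at most }2e^{-\lambda}.\tag{6}$$

**The sampled network.** For each layer $\ell$, each head and each query literal $j$, draw $M_\ell$ independent rankings from the scores $s(j,\cdot)$, as in Lemma 3.2. Literals with score $-\infty$ go last.

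On input $x$, position $t$ evaluates the rankings belonging to $j_t$. For each head this gives positions $U_1,\dots,U_{M_\ell}$, which are i.i.d. with law $\mathsf{softmax}_u\,s(j_t,j_u)$. In the sampled network, the head attends to this multiset, using only the contextual scores, computed from the sampled network's own states. Everything else is unchanged.

**Its positions.** Let $Q_L$ be the set of literals at position $T$. Obtain $Q_{\ell-1}$ from $Q_\ell$ by adding the top $k$ literals of every layer-$\ell$ ranking that belongs to a member of $Q_\ell$. These sets do not depend on $x$, and $Q_\ell$ depends only on the rankings of layers above $\ell$. Moreover,
$$|Q_0|\le|\Sigma|\prod_\ell(1+HM_\ell k)\le K.$$
The same product shows that $|Q_\ell|HM_\ell\le K$ for each $\ell\ge1$.

**One head.** Fix $x$, $\ell$, $t$ and a head. Let $c_u$ and $v_u$ be the contextual scores and values in the *original* network, and let $y$ be the head's output there. Put $\omega_u=e^{c_u}/\mathbb Ee^{c_{U_1}}$. Then
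$$0\le\omega_u\le e^{R_\ell},\qquad \mathbb E\omega_{U_1}=1,\qquad y=\mathbb E[\omega_{U_1}v_{U_1}].$$
Define
$$\tilde y=\frac{\sum_i\omega_{U_i}v_{U_i}}{\sum_i\omega_{U_i}},\qquad \xi_i=\omega_{U_i}(v_{U_i}-y).$$
Then $\tilde y-y=\bar\xi/\bar\omega$, where $\bar\omega$ is the average of the $\omega_{U_i}$.

Inequality (4) applies with $B=2e^{R_\ell}$ and $V=4e^{R_\ell}$, and gives $\Pr[\|\bar\xi\|\ge\alpha/2]\le2e^{-\lambda}$. The Chernoff bound gives $\Pr[\bar\omega<1/2]\le\exp(-M_\ell e^{-R_\ell}/8)\le e^{-\lambda}$. Thus
$$\Pr[\|\tilde y-y\|>\alpha]\le3e^{-\lambda}.\tag{7}$$
This event depends only on the rankings of layer $\ell$, so it is independent of $Q_\ell$.

**All layers.** Consider two conditions, each required for every $\ell\ge1$ and every literal of $Q_\ell$ present in $x$.

1. Each of its layer-$\ell$ rankings has a present literal among its top $k$.
2. Each of its layer-$\ell$ heads satisfies $\|\tilde y-y\|\le\alpha$.

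By (6), (7) and a union bound, one of them fails with probability at most $5LKe^{-\lambda}$ over $x$ and the rankings.

Let $\hat F(x)$ be the output of the sampled network, clipped to $[-1,1]$, if condition 1 holds, and $0$ otherwise. Whether condition 1 holds, and the output when it does, are determined by which literals of $Q_0$ are present. So $\hat F$ is $K$-sparse.

Suppose that both conditions hold. Let $\Delta_\ell$ be the largest distance between the original and sampled layer-$\ell$ states, over positions $t$ with $j_t\in Q_\ell$. Then $\Delta_0=0$. Every position sampled by such a $t$ has its literal in $Q_{\ell-1}$. Its score and its value therefore each change by at most $\Lambda\Delta_{\ell-1}$. By (3), the sampled head's output is within $3\Lambda\Delta_{\ell-1}$ of $\tilde y$. Hence
$$\Delta_\ell\le\Lambda(\alpha+3\Lambda\Delta_{\ell-1}),\qquad\text{so}\qquad \Delta_L\le(3\Lambda^2)^L\alpha=\varepsilon/2.$$

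In all other cases the error is at most $2$. Using (5),
$$\mathbb E\,(F(x)-\hat F(x))^2\le\varepsilon^2/4+20LKe^{-\lambda}\le\varepsilon^2.$$
Some fixed choice of the rankings achieves this bound. ∎

## B Proofs of the capacity bounds

### B.1 Proof of Theorem 5.1

We use the maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Consider $N$ averages, each of $m$ independent centered variables bounded by $1$ with variance at most $V$. The expected largest absolute value among them is at most
$$\sqrt{2V\log(2N)/m}+\log(2N)/m.\tag{8}$$

By Lemma 3.2, each scalar head is a convex combination of decision lists with values in $[-1,1]$, and hence of lists with values $\pm1$. It suffices to treat the latter.

Keep the notation of Section A.1, and let $u=b\log(2n)/m$. We may assume that $u\le1/2$, since otherwise the claim is trivial. Let $r_0=\lceil\log(1/u)\rceil$, and decompose
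$$g=\sum_{r=1}^{r_0}g_r+g\cdot\mathbf 1[x\notin A_{r_0}].$$

As $g$ varies, there are at most $(2n)^{rb}$ functions $g_r$. By (1) and (8), their Rademacher complexity is at most
$$2\sqrt{rue^{-(r-1)}}+2ru.$$
The contribution of the last term is at most the fraction of the sample outside $A_{r_0}$. There are at most $n^{r_0b}$ possible sets $A_{r_0}$, and the complement of each has probability at most $e^{-r_0}\le u$. By (8), the expected largest such fraction is at most $u+2u\sqrt{r_0}+2r_0u$.

The total is $O(\sqrt u+r_0^2u)=O(\sqrt u)$, which proves the first claim.

For the second claim, every preactivation $w_k^\top\sum_iq_ih_i+b_k$ lies in $B_1$ times the convex hull of $\mathcal H$, because $\mathcal H$ contains all constants in $[-1,1]$. The contraction inequality bounds the complexity of one hidden unit by $2B_1\mathcal R_m(\mathcal H)$. The output layer multiplies this by at most $B_2$. ∎

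### B.2 Proof of Theorem 5.2

Take $k,\lambda,K$ from Section A.4. They do not depend on $T$ or on the network. Let $\hat{\mathcal D}$ be the empirical distribution of the inputs.

There are at most $n^k\le(T/\delta)^k$ sets of $k$ literals. For $C$ large enough, Hoeffding's inequality shows that $\hat{\mathcal D}$ satisfies (6) with probability at least $1-\beta/2$. Then $(\mathcal D+\hat{\mathcal D})/2$ also satisfies (6). By Section A.4, every network is $\sqrt2\varepsilon$-close to one $K$-sparse function under both $\mathcal D$ and $\hat{\mathcal D}$.

Round the values of that function to a fixed grid of spacing at most $\varepsilon$ in $[-1,1]$. The result lies in a fixed class of at most $T^K(3/\varepsilon)^{|\Sigma|^K}$ functions. For $C$ large enough, Hoeffding's inequality shows that, with probability at least $1-\beta/2$, all of them have training and test losses within $\varepsilon$ of each other.

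On both events, every network has training and test losses within $6\varepsilon$ of each other. Replace $\varepsilon$ by $\varepsilon/6$. ∎

## C Proof of Proposition 4.5

We use McShane's extension theorem: a real Lipschitz function on a subset of $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

**Part (a).** Give the literals at the $s$ relevant positions score $\log T$ and orthonormal values. Give all other literals score $0$ and value $0$. Each relevant position has the same attention weight, which is independent of $x$ and at least $1/(2s)$. Inputs that differ at a relevant position have head outputs at distance at least $\sqrt2/(2s)$. So the target is a $3s$-Lipschitz function of the head's output.

**Part (b).** Take $H$ disjoint groups of $B$ positions. Let $g_i(x)=1$ if group $i$ contains a $1$, and $g_i(x)=-1$ otherwise. Each $g_i$ is a uniform limit of heads: give the literals $(t,1)$ in the group a large score and value $1$, and all other literals score $0$ and value $-1$.

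*Theorem 4.1.* Let $B=\lfloor1/(2\delta)\rfloor$, $H=\lfloor\Lambda^2/(16\varepsilon^2)\rfloor$ and $G=(\Lambda/H)\sum_ig_i$. Then $B\delta\ge1/4$ and $(1-\delta)^B\ge1/2$.

The functions $(x_t-\delta)/\sqrt{\delta(1-\delta)}$ are orthonormal. For $t$ in a group, the squared inner product of $G$ with the $t$-th function is
$$4\delta(1-\delta)^{2B-1}\Lambda^2/H^2\ge\delta\Lambda^2/H^2.$$
A function of at most $HB/2$ positions is orthogonal to at least $HB/2$ of these. By Bessel's inequality, its squared distance from $G$ is at least $\Lambda^2/(8H)\ge2\varepsilon^2$. So a block of gain $\Lambda$ that is sufficiently near $G$ needs more than $HB/2=\Omega(\Lambda^2/(\delta\varepsilon^2))$ positions.

*Theorem 4.2.* Let $H=\lfloor\Lambda/2\rfloor$ and $f=\min_ig_i$. Choose head $i$ within $1/(2H)$ of $g_ie_i$, where the $e_i$ are orthonormal, and average the heads. Inputs with different labels then give averages at distance at least $1/H$. So $f$ is computed with gain $2H\le\Lambda$.

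Let $B$ be the least integer for which $\rho=(1-\delta)^B$ satisfies $H\rho\le64\varepsilon$. Then $32\varepsilon\le H\rho\le1/4$ and $B=\Omega(\delta^{-1}\log(\Lambda/\varepsilon))$.

Suppose that $|\mathcal I|\le HB/4$. At least $H/2$ groups have at least $B/2$ positions outside $\mathcal I$. Obtain $x'$ from $x$ by resampling all positions outside $\mathcal I$. For each of these groups, consider the event that it is all zero in $x$ but not in $x'$, and that no other group is all zero in either string. These events are disjoint, so
$$\Pr[f(x)\ne f(x')]\ge\frac H2\,\rho\,(1-\sqrt\rho)(1-2H\rho)\ge\frac{H\rho}8\ge4\varepsilon.$$
Every function of $x_{\mathcal I}$ therefore disagrees with $f$ with probability at least $2\varepsilon$. Thus more than $HB/4$ positions are needed even to approximate $f$.

**Part (c).** Let $M=2^a$ be the largest power of two that is at most $e^R/15$. Use $a$ address positions and $M$ further data positions, one for each possible address. Let $u(x)$ be the addressed data position. For $\zeta\in\{\pm1\}^M$, put
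$$G_\zeta(x)=\zeta_{u(x)}\,(2x_{u(x)}-1).$$

In layer one, data position $u$ gives direct score $0$ to itself and to each address literal that contradicts its own address. It gives score $-\infty$ to everything else. Data positions have value $1$ and address positions have value $0$. The head's output $y$ is therefore $1$ if $u=u(x)$, and at most $1/2$ otherwise. Set
$$z_u^1=\big(\max(0,2y-1),\ \zeta_u(2x_u-1)\big).$$

In layer two, the output position gives direct score $0$ to the data positions and $-\infty$ to the rest. Its contextual score is $R$ times the first coordinate of $z_u^1$, clipped to $[0,1]$. Its value is the second coordinate, clipped to $[-1,1]$. The addressed position receives weight at least $15/16$, so the output is everywhere within $1/8$ of $G_\zeta$.

Any set of at most $M/2$ positions misses $u(x)$ with probability at least $1/2$. In that case $G_\zeta(x)$ is a uniform sign, given the address and the bits in the set. So every $(M/2)$-sparse function is at distance at least $1/\sqrt2-1/8>1/2$ from the network. Note that $M/2>e^R/60$.

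Finally, let $\zeta$ be uniformly random. After at most $M/2$ labeled examples, at least half of the addresses are unseen, and their signs are independent of the sample. Every learner then has expected error at least $1/4$. ∎
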